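# Heavy-Tailed k-Means Clustering via Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-means clustering in a Hilbert space when the data are only assumed to have finite variance $\sigma^2$. Up to logarithms, the best known bound on the excess distortion is $\sigma^2\sqrt{k/(np_{\min})}$, where $p_{\min}$ is the mass of the lightest optimal cluster. The estimator attaining it must be given $p_{\min}$ in advance. We remove both this input and the factor $\sqrt k$, and prove that the resulting rate is minimax optimal for every $k$ up to a logarithmic factor. The result follows from a finer bound in which each cluster pays only for its own share of the variance. The same estimator attains, up to logarithms, the optimal dimension-free rate under any number $q>2$ of moments, with no condition on the clusters. The method comes from offline policy learning: we treat the distortion saved by a set of centers as a nonnegative reward, and control the two tails of its estimate separately.

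## 1 Introduction

In statistical $k$-means clustering, a learner uses a sample to choose $k$ centers, aiming to minimize the expected squared distance from a new point to its nearest center. For bounded data, the dimension-free excess distortion is of order $\sqrt{k/n}$ up to logarithms (Bartlett et al., 1998; Fefferman et al., 2016; Appert and Catoni, 2021). The problem itself only requires two moments, which are also enough for asymptotic consistency (Pollard, 1981).

The strongest finite-sample results under two moments are due to Klochkov, Kroshnin and Zhivotovskiy (2021). They identified the mass $p_{\min}$ of the lightest optimal cluster as the parameter that governs the rate. Their work leaves two questions that, to our knowledge, have remained open. Can the optimal dependence on $p_{\min}$ be attained without knowing it? And what is the minimax rate when the number of clusters grows?

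Our main contribution is to answer both questions up to a logarithmic factor. We give an estimator whose only parameters are $k$ and the confidence level, and whose excess distortion is $\widetilde O(\sigma^2/\sqrt{np_{\min}})$. We also prove a matching lower bound for every $k\ge2$.

The guiding idea is due to Gabbianelli, Neu and Papini (2023), who used it to remove uniform coverage assumptions from offline contextual bandits. When maximizing a nonnegative reward, overestimation must be ruled out for every candidate, but underestimation matters only for the comparator. A smoothed estimator rules out overestimation without any variance bound, and nonnegativity keeps the comparator's lower tail light. To apply this to clustering, we give each center its own smoothing parameter. The main technical step is a one-sided chaining inequality in which an observation is charged only for the center that serves it.

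A separate line of work obtains faster rates or cluster recovery from margin or separation assumptions (Levrard, 2015; Diakonikolas et al., 2023). We make no such assumptions. Our results are statistical, and we return to computation in Section 7.

## 2 Preliminaries

Let $X$ be a random element of a separable Hilbert space $H$ with $\mathbb E\|X\|<\infty$. Write $\mu=\mathbb EX$ and $\sigma^2=\mathbb E\|X-\mu\|^2$. A *codebook* $A$ is a list of at most $k$ points. Its distortion is $\mathbb E\min_{a\in A}\|X-a\|^2$, and its *value* is
$$v(A)=\mathbb E\Big[\|X\|^2-\min_{a\in A}\|X-a\|^2\Big]=\mathbb E\max_{a\in A}\big(2\langle a,X\rangle-\|a\|^2\big).$$
We write $v^*=\sup_Av(A)$. The *regret* of an output $\widehat A$ against a comparator $A^*$ is
$$\mathfrak R_n(A^*)=v(A^*)-v(\widehat A).$$
It does not depend on the choice of origin, and it equals the difference of the two distortions when $\sigma<\infty$.

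Let $V_1,V_2,\dots$ be the Voronoi cells of $A^*$, with ties broken by index and cells of probability zero discarded. Their masses and shares of the variance are
$$p_j=\mathbb P[X\in V_j],\qquad \sigma_j^2=\mathbb E\big[\|X-\mu\|^2\mathbb 1_{V_j}(X)\big].$$
Thus $\sum_j\sigma_j^2=\sigma^2$. We set $p_{\min}=\min_jp_j$.

The learner receives $2n$ independent copies of $X$ and a confidence level $\delta\in(0,1)$. We write $L=\log^3n$ and $\ell=\log(3/\delta)$, and assume $n\ge9\ell$. The symbol $\lesssim$ hides absolute constants only.

We use the last $n$ observations to choose an origin by the standard median-of-means rule (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). Form $\lceil8\ell\rceil$ disjoint blocks of size $\lfloor n/\lceil8\ell\rceil\rfloor$. Among balls centered at a block mean and containing more than half of the block means, take a smallest one, and call its center $o$.

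Let $\bar X$ denote a block mean and put $R=4\mathbb E\|\bar X-\mu\|$. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta/3$ more than half of the block means lie within $R$ of $\mu$. The selected ball then has radius at most $2R$ and contains one of them, so
$$\varepsilon:=\|o-\mu\|\le12\,\mathbb E\|\bar X-\mu\|\lesssim\sigma\sqrt{\ell/n}.\tag{1}$$
When analyzing our estimator, we condition on these observations and translate the space so that $o=0$. The remaining sample is $X_1,\dots,X_n$.

## 3 Two-sided estimation in heavy-tailed clustering

Minimizing the empirical distortion is unreliable under two moments. Suppose that $X=2\sqrt n$ with probability $\beta/n$ for a small constant $\beta$, and that $X$ is uniform on $\{-1,1\}$ otherwise. For $k=2$, the variance is bounded and both optimal clusters have mass close to $1/2$. Yet with probability about $\beta$ the distant point is observed and receives its own center, which causes constant regret.

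The usual remedy is to estimate the distortion accurately, in both directions, over a class of candidates. Brownlees et al. (2015) do this for centers in a known ball. Telgarsky and Dasgupta (2013), Bachem et al. (2017), and Høgsgaard and Paudice (2025) allow unbounded centers, but use more than two moments and obtain bounds that grow with the dimension.

Klochkov et al. (2021) apply median-of-means estimation to codebooks whose cells all contain enough observations. Given $p_{\min}$ for an optimal codebook $A^*$, their estimator satisfies
$$\mathfrak R_n(A^*)\lesssim\sigma^2\left(\log^2n\,\sqrt{\frac{k}{np_{\min}}}+\sqrt{\frac{\ell}{np_{\min}}}\right).\tag{2}$$
They show that the dependence on $n$ and $p_{\min}$ is essentially optimal for fixed $k$. They also give a parameter-free estimator, whose guarantee is weaker and involves further features of the distribution.

Besides requiring $p_{\min}$, the bound (2) has two drawbacks. Since $p_{\min}\le1/k$, it is never better than $\sigma^2k/\sqrt n$. It also becomes vacuous when a single cluster is very light, even if that cluster contributes almost nothing to the variance.

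One might try to avoid the restriction on candidates by penalizing each one with the width of a two-sided confidence interval. That width depends on $\sigma$, which cannot be bounded from above using the data alone. The next section uses a one-sided bound that does not involve $\sigma$.

## 4 Pessimistic clustering via implicit exploration

Number the centers of a codebook so that $a_1$ has the smallest norm, and define
$$u_j=a_j-a_1,\qquad b_j=\|a_j\|^2-\|a_1\|^2\ge0,\qquad h_j(x)=2\langle u_j,x\rangle-b_j.$$
The number $h_j(x)$ is the distortion saved by moving $x$ from $a_1$ to $a_j$. Since $h_1=0$, the *reward* $r_A=\max_jh_j$ is nonnegative, and
$$v(A)=2\langle a_1,\mu\rangle-\|a_1\|^2+\mathbb E\,r_A(X).\tag{3}$$

Give each center a parameter $\gamma_j\in(0,\infty]$. The smoothed reward and its penalty are
$$\widetilde r_{A,\gamma}(x)=\max_j\big(h_j(x)-\gamma_j\|u_j\|^2\|x\|^2\big)_+,\qquad B_n(\gamma)=\frac cn\Big(L\sum_j\frac1{\gamma_j}+\ell\max_j\frac1{\gamma_j}\Big),$$
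where $c\ge1$ is an absolute constant fixed in Appendix A.1. A term with $\gamma_j=\infty$ is read as zero. The $j$th term of $\widetilde r_{A,\gamma}$ is biased downward and never exceeds $1/\gamma_j$, just like the implicit exploration (IX) estimator of Kocák et al. (2014) and Neu (2015).

Our estimator, *pessimistic $k$-means*, returns the codebook of a maximizer $(\widehat A,\widehat\gamma)$ of
$$\widetilde v_n(A,\gamma)=-\|a_1\|^2+\frac1n\sum_{i=1}^n\widetilde r_{A,\gamma}(X_i)-B_n(\gamma).$$
A maximizer exists because the search can be restricted to bounded values of $1/\gamma_j$ and to bounded codebooks in a finite-dimensional subspace.

To interpret the objective, fix the set $C_j$ of observations served by center $j$ and ignore the term containing $\ell$. Optimizing $\gamma_j$ leaves the penalty $\frac{2\sqrt{cL}}n\|u_j\|(\sum_{i\in C_j}\|X_i\|^2)^{1/2}$. This is a per-cluster relative of sample variance penalization (Maurer and Pontil, 2009). By Cauchy–Schwarz, an additional center serving fewer than $cL$ observations is never profitable, however distant they are.

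The following is our main result.

**Theorem 1.** *Suppose $\sigma<\infty$. Fix a comparator $A^*$ and a number $\gamma_j\in(0,\infty]$ for each of its cells. With probability at least $1-\delta$, pessimistic $k$-means satisfies*
$$\mathfrak R_n(A^*)\lesssim\sum_j\sigma_j^2\min\Big\{1,\frac{\gamma_j\sigma_j^2}{p_j}\Big\}+B_n(\gamma)+\sigma^2\sqrt{\frac\ell n},$$
*where the minimum is read as $1$ if $\gamma_j=\infty$. For a suitable choice of $\gamma$, this gives*
$$\mathfrak R_n(A^*)\lesssim\sum_j\sigma_j^2\min\left\{1,\sqrt{\frac{L+\ell}{np_j}}\right\}\le\sigma^2\sqrt{\frac{\log^3n+\log(3/\delta)}{np_{\min}}}.\tag{4}$$

The numbers $\gamma_j$ in the theorem appear only in the analysis. The last bound improves (2) in its dependence on both $k$ and $\log n$, and needs no knowledge of $p_{\min}$. The middle expression also limits the cost of a light cluster to its own share $\sigma_j^2$. With more than two moments, the masses can be eliminated altogether.

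**Corollary 2.** *Let $q\in(2,4]$ and $m_q=(\mathbb E\|X-\mu\|^q)^{1/q}\in(0,\infty)$. For any fixed $A^*$, with probability at least $1-\delta$, the same estimator satisfies*
$$\mathfrak R_n(A^*)\lesssim m_q^2\Big(\frac{kL+\ell}{n}\Big)^{1-2/q}.$$

*Proof.* Take all $\gamma_j$ equal to $\gamma=m_q^{-2}((kL+\ell)/n)^{2/q}$. By $\min\{1,y\}\le y^{q/2-1}$ and Jensen's inequality, the first term in Theorem 1 is at most
$$\gamma^{q/2-1}\sum_jp_j(\sigma_j^2/p_j)^{q/2}\le\gamma^{q/2-1}m_q^q.$$
The second is at most $c(kL+\ell)/(\gamma n)$, and the third is at most $m_q^2(\ell/n)^{1-2/q}$. ∎

In particular, four moments suffice for the dimension-free rate $\widetilde O(\sqrt{k/n})$ known for bounded data.

The proof of Theorem 1 uses one lemma for each tail. The first holds for all codebooks at once, and its bound involves no moment of $X$.

**Lemma 3.** *With probability at least $1-\delta/3$, simultaneously for all $A$ and $\gamma$,*
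$$\frac1n\sum_{i=1}^n\widetilde r_{A,\gamma}(X_i)-B_n(\gamma)\le\mathbb E\,r_A(X).$$

The second concerns a single codebook.

**Lemma 4.** *Fix $A$, $\gamma$, and a measurable partition $(V_j)$ with one part per center. Define*
$$C_\gamma=\sum_j\mathbb E\Big[\min\big\{\gamma_j\|u_j\|^2\|X\|^2,\;2\|u_j\|\|X\|\big\}\mathbb 1_{V_j}(X)\Big],$$
*taking the second argument of the minimum if $\gamma_j=\infty$. With probability at least $1-\delta/3$,*
$$\frac1n\sum_{i=1}^n\widetilde r_{A,\gamma}(X_i)\ge\sum_j\mathbb E\big[h_j(X)\mathbb 1_{V_j}(X)\big]-3C_\gamma-B_n(\gamma).$$

Both lemmas are proved in Appendix A.

**Proof of Theorem 1.** Let $A^\circ$ consist of the centroids $c_j=\mathbb E[X\mid X\in V_j]$, numbered so that $c_1$ has the smallest norm. Let $h_j$, $u_j$ and $C_\gamma$ refer to $A^\circ$ and the cells of $A^*$. We work on the event where (1) and both lemmas hold, which has probability at least $1-\delta$.

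The centroid $c_j$ maximizes $a\mapsto\mathbb E[(2\langle a,X\rangle-\|a\|^2)\mathbb 1_{V_j}(X)]$. Hence
$$v(A^*)\le2\langle c_1,\mu\rangle-\|c_1\|^2+\sum_j\mathbb E[h_j(X)\mathbb 1_{V_j}(X)].$$
Recall that $\|\mu\|=\varepsilon$. Using (3) with Lemma 3, then the definition of the estimator, and then Lemma 4, we obtain
$$v(\widehat A)+2\varepsilon\|\widehat a_1\|\ \ge\ \widetilde v_n(\widehat A,\widehat\gamma)\ \ge\ \widetilde v_n(A^\circ,\gamma)\ \ge\ v(A^*)-2\varepsilon\|c_1\|-3C_\gamma-2B_n(\gamma).$$

We next bound the two norms. First, $\|c_1\|\le\sum_jp_j\|c_j\|\le\mathbb E\|X\|$. For $\widehat a_1$, consider the saving of a center $\widehat a_j$ at a point $x$. If $\|\widehat a_j\|\le2\|\widehat a_1\|$, it is at most $6\|\widehat a_1\|\|x\|$. Otherwise, with $a_j'=\frac34\widehat a_j$, it is at most
$$2\|\widehat a_1\|\|x\|+2\langle\widehat a_j,x\rangle-\tfrac34\|\widehat a_j\|^2=2\|\widehat a_1\|\|x\|+\tfrac43\big(2\langle a_j',x\rangle-\|a_j'\|^2\big).$$
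The origin and the points $a'_j$ with $j\ge2$ form a codebook, so $\mathbb Er_{\widehat A}(X)\le6\|\widehat a_1\|\mathbb E\|X\|+\frac43v^*$.

The codebook $\{0\}$ with $\gamma=\infty$ has objective zero. Therefore $\widetilde v_n(\widehat A,\widehat\gamma)\ge0$, and Lemma 3 gives $\|\widehat a_1\|^2\le\mathbb Er_{\widehat A}(X)$. It follows that $\|\widehat a_1\|\le6\mathbb E\|X\|+2\sqrt{v^*}$. Without using the second moment, we have shown
$$\mathfrak R_n(A^*)\le3C_\gamma+2B_n(\gamma)+2\varepsilon\big(7\,\mathbb E\|X\|+2\sqrt{v^*}\big).\tag{5}$$

Both $\mathbb E\|X\|$ and $\sqrt{v^*}$ are at most $\sigma+\varepsilon$. By (1), the last term of (5) is $\lesssim\sigma^2\sqrt{\ell/n}$, and so is $\varepsilon^2$.

To bound $C_\gamma$, put $\phi_j(y)=y\min\{1,\gamma_jy\}$ and
$$\rho_j^2=\mathbb E[\|X\|^2\mid X\in V_j]\le4\max\{\sigma_j^2/p_j,\varepsilon^2\}.$$
We have $\|u_j\|\le2\|c_j\|\le2\rho_j$. The function $\phi_j$ is nondecreasing and satisfies $\phi_j(4y)\le16\phi_j(y)$ and $\phi_j(y)\le y$. Thus
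$$C_\gamma\le4\sum_jp_j\phi_j(\rho_j^2)\le64\sum_j\sigma_j^2\min\Big\{1,\frac{\gamma_j\sigma_j^2}{p_j}\Big\}+16\varepsilon^2.$$
This proves the first claim.

For (4), take $\gamma_j=\sigma_j^{-2}\sqrt{p_j(L+\ell)/n}$ if $np_j\ge L+\ell$ and $\sigma_j>0$, and take $\gamma_j=\infty$ otherwise. Cell $j$ then contributes $\lesssim\sigma_j^2\min\{1,\sqrt{(L+\ell)/(np_j)}\}$ to each of the three terms. ∎

## 5 A matching lower bound

The following result shows that the rates above are optimal up to logarithms. It uses independently perturbed pairs of atoms, in the manner of Bartlett et al. (1998). The proof is in Appendix A.3.

**Theorem 5.** *Let $k\ge2$, $\dim H\ge2k-2$, and $1/n\le p\le1/(128k)$. For every algorithm that sees $n$ observations, there is a finitely supported distribution on the unit ball with the following properties. Each atom has mass at least $p/2$, and $\mathbb P[X\ne0]=2(k-1)p$. With probability at least $1/32$,*
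$$v^*-v(\widehat A)\ge\frac{k-1}{320}\sqrt{\frac pn}.$$

These distributions satisfy $p_{\min}\ge p/2$, $\sigma^2\le2(k-1)p$, and $m_q\le2(2(k-1)p)^{1/q}$. After rescaling, we obtain the following dimension-free minimax rates at any fixed confidence level $\delta<1/32$. In each row, the upper and lower bounds differ by $O(\log^{3/2}n)$.

| Class of distributions | Range | Minimax regret | Choice in Theorem 5 |
|---|---|---|---|
| $\sigma\le1$ and an optimal codebook has $p_{\min}\ge p_0$ | $1/n\le p_0\le1/(256k)$ | $1/\sqrt{np_0}$ | $p=2p_0$ |
| $m_q\le1$, with $2<q\le4$ | $n\ge128k$ | $(k/n)^{1-2/q}$ | $p=1/n$ |
| $m_q\le1$, with $q\ge4$ | $n\ge128k$ | $\sqrt{k/n}$ | $p=1/(128k)$ |

Pessimistic $k$-means attains all of these rates without being told which class applies.

## 6 An extension to infinite variance

The regret is well defined under a single moment. Blanchard, Jaffe and Zhivotovskiy (2025) show that empirical $k$-means centers can fail to converge in this setting, and recover forms of consistency by imposing balance on the clusters. Our estimator is consistent in value without modification.

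**Theorem 6.** *Suppose $\mathbb E\|X\|<\infty$ and $v^*<\infty$. If pessimistic $k$-means is run with $\delta=n^{-2}$, then $v^*-v(\widehat A)\to0$ almost surely.*

*Proof.* Fix $A^*$ and take $\gamma_j=n^{-1/2}$. By the Borel–Cantelli lemma, almost surely (5) and the first inequality in (1) hold for all large $n$. The block size tends to infinity, so the $L^1$ law of large numbers gives $\varepsilon\to0$.

Moving the origin from $\mu$ to $o$ changes $\mathbb E\|X\|$ by at most $\varepsilon$ and $v^*$ by $\varepsilon^2$. The last term of (5) therefore tends to zero, and so does $B_n(\gamma)$.

Let $d$ be the diameter of $A^\circ$ and put $Y=d(\|X-\mu\|+1)$. Once $\varepsilon\le1$, we have $C_\gamma\le\mathbb E\min\{n^{-1/2}Y^2,2Y\}$, which tends to zero by dominated convergence. Thus $\limsup_n\mathfrak R_n(A^*)\le0$. Apply this to a sequence of comparators whose values approach $v^*$. ∎

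## 7 Discussion

**Why the factor $\sqrt k$ disappears.** A bound based on the largest center norm charges all $k$ centers as if each were at distance $\sigma/\sqrt{p_{\min}}$ from the mean. The centroids satisfy $\sum_jp_j\|c_j-\mu\|^2\le\sigma^2$, so they cannot all be that far. Lemma 3 prices the centers separately, and Lemma 4 involves only the variance within each comparator cell.

**Remaining gaps.** We have not determined the optimal logarithmic factor. Our lower bound is at constant confidence, so it does not establish the optimal joint dependence on $k$ and $\delta$. It also uses dimension of order $k$, and better dependence on $k$ may be possible in fixed dimension. We do not claim that (4) is optimal for each individual distribution.

**Computation.** Like the estimator behind (2), ours is defined by a nonconvex optimization problem, and we give no polynomial-time algorithm for it. The objective suggests alternating between assignments, centers and smoothing parameters, as in Lloyd's method. Guarantees for such a procedure, and a practical value of $c$, remain open.

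## Appendix A: Omitted proofs

### A.1 The proof of Lemma 3

We approximate the reward from below at successively finer scales and apply an IX inequality to each nonnegative increment. Truncation within a chain of brackets goes back to Ossiander (1987). The ghost sample is classical, and the covering of linear functions by an online algorithm follows Zhang (2002).

We prove the lemma for all finite families of *pieces* $(u_j,b_j,\gamma_j)\in H\times[0,\infty)\times(0,\infty)$, whether or not they come from a codebook. Write $r=\max_j(h_j)_+$, and let $\widetilde r$ be the smoothed reward. Pieces with $\gamma_j=\infty$ can be deleted, since this only decreases $r$. The claim is trivial if no piece remains.

Multiplying all of $u_j$, $b_j$ and $1/\gamma_j$ by a positive number multiplies both sides of the claim by that number. We may therefore assume $\min_j\gamma_j=1$, so that $\widetilde r\le1$. Define
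$$t_j=\gamma_j^{-1/2}\le1,\qquad T=\sum_jt_j^2\ge1,\qquad w_j(x)=\|u_j\|\|x\|/t_j.$$
Then $h_j\le2t_jw_j$ and $\widetilde r=\max_j(h_j-w_j^2)_+$. We must show that all such families satisfy
$$\sum_i\widetilde r(X_i)\le n\,\mathbb Er(X)+c(TL+\ell).\tag{6}$$
By continuity, a countable set of families suffices, so the events below are measurable.

**Step 1: a ghost sample.** Let $X_1',\dots,X_n'$ be further independent copies of $X$. A family violating (6) has $\mathbb Er(X)<1$. For that family, Markov's inequality shows that $\sum_ir(X_i')\le n\mathbb Er(X)+1$ with conditional probability at least $1/(n+1)$.

Put $\delta'=\delta/(3(n+1))$. It is thus enough to prove that, with probability at least $1-\delta'$, all families satisfy
$$\sum_i\widetilde r(X_i)\le\sum_ir(X_i')+c(TL+\ell)-1.\tag{7}$$
Condition on the unordered pairs $\{X_i,X_i'\}$, and let $Z$ be the set of their points. The only remaining randomness is an independent fair swap within each pair.

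**Step 2: brackets with short descriptions.** Consider one piece and drop its index. Define
$$I=\{z\in Z:1/n\le w(z)\le2\},\qquad f_s=(h-sw)_+\mathbb 1_I.$$
If $s\ge2t$, then $f_s=0$. For $1/(2n)\le s<2t$, we claim that there is a function $g_s$ on $Z$ with
$$f_s\le g_s\le f_{s/2}\tag{8}$$
that is determined by $Z$, $s$, and a word of at most $260t^2/s^2$ letters from a fixed alphabet of size $N\lesssim n^8$.

If $I$ is empty or $b>4$, take $g_s=0$. Otherwise let $e=u/\|u\|$, $\bar z=z/\|z\|$, and $\eta=s/(16t)$. Start from $\widetilde e=0$. While some $z\in I$ has $|\langle e-\widetilde e,\bar z\rangle|>\eta$, add $\pm\eta\bar z$ to $\widetilde e$, using the sign of that inner product. Each update decreases $\|e-\widetilde e\|^2$ by more than $\eta^2$. There are therefore at most $256t^2/s^2$ updates, each described by one of at most $4n$ letters.

At termination, the function
$$y(z)=w(z)\big(2t\langle\widetilde e,\bar z\rangle-3s/4\big)-b$$
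differs from $h-3sw/4$ by at most $sw/8$ on $I$.

The set $I$ is determined by two of its points, $z_-$ and $z_+$, of smallest and largest norm. On $I$ we have $w(z)=w(z_+)\|z\|/\|z_+\|$. Given $\widetilde e$, the value $y(z)$ is a Lipschitz function of
$$(t,w(z_+),b)\in[0,1]\times[0,2]\times[0,4],$$
with an absolute constant because $\|\widetilde e\|\le2$. Rounding these three numbers to fixed grids of $O(n^2)$ points changes $y$ by at most $1/(16n^2)\le sw/8$ on $I$.

The rounded function $\widetilde y$ satisfies $h-sw\le\widetilde y\le h-sw/2$ on $I$, so $g_s=\widetilde y_+\mathbb 1_I$ satisfies (8). One header letter records $z_-$, $z_+$ and the rounded numbers. Since $1\le4t^2/s^2$, the claim follows.

Now let $M=\lceil\log_2(2n)\rceil$ and $s_m=2^{1-m}$, so that $1/(2n)<s_M\le1/n$. For $0\le m\le M$, define
$$G_m=\max_{j:\,2t_j>s_m}g_{j,s_m},$$
with an empty maximum equal to zero. By (8),
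$$\max_jf_{j,s_m}\le G_m\le\max_jf_{j,s_{m+1}}.$$
Consequently $0=G_0\le G_1\le\dots\le G_M\le r$ on $Z$.

The increments $\Delta_m=G_m-G_{m-1}$ are therefore nonnegative. Concatenating the descriptions of $G_m$ and $G_{m-1}$, with a separator letter between them, describes $\Delta_m$ by a word of length at most $326T/s_m^2$.

**Step 3: an IX inequality for every increment.** For $y\ge0$, we have
$$e^{y/(1+2y)}\le1+\frac y{1+y}\le2-e^{-y}.$$
The first inequality is $\log(1+x)\ge x/(1+x)$ at $x=y/(1+y)$, and the second is $e^{-y}\le1/(1+y)$. Hence, for $y,y'\ge0$,
$$\tfrac12\Big(e^{y/(1+2y)-y'}+e^{y'/(1+2y')-y}\Big)\le e^{-y}+e^{-y'}-e^{-y-y'}\le1.\tag{9}$$

For $1\le m\le M$, set
$$\kappa_m=\frac14\Big(\frac1M+2^{-m}\Big),\qquad\lambda_m=\frac{\kappa_m}{s_{m-1}^2},\qquad\psi_m(y)=\frac y{1+2\lambda_my}.$$
By (9) and the independence of the swaps, every fixed nonnegative function $\Delta$ on $Z$ satisfies
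$$\mathbb E\exp\Big(\lambda_m\sum_i\big[\psi_m(\Delta(X_i))-\Delta(X_i')\big]\Big)\le1.$$
Apply Markov's inequality at each level $m$ to each word that describes a nonnegative function. Assign failure probability $(2N)^{-K}\delta'/M$ to a word of length $K\ge1$. These probabilities sum to at most $\delta'$. Outside the resulting event, every family and every level satisfy
$$\sum_i\psi_m(\Delta_m(X_i))\le\sum_i\Delta_m(X_i')+\frac{326Ts_m^{-2}\log(2N)+\log(M/\delta')}{\lambda_m}.\tag{10}$$

**Step 4: recovering the smoothed reward.** We claim that every $z\in Z$ satisfies
$$\sum_{m=1}^M\psi_m(\Delta_m(z))\ge\widetilde r(z)-\frac2n.\tag{11}$$
This is immediate if $\widetilde r(z)\le2/n$. Otherwise, take a piece attaining $\widetilde r(z)=h-w^2$, where we suppress the argument $z$. Since $h\le2w$, we have $1/n\le w\le2$. Thus $z$ belongs to the set $I$ of this piece, and $G_m\ge h-s_mw$ for every $m$.

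It follows that
$$\sum_{m=1}^M\min\{\Delta_m,s_{m-1}w\}\ge h-s_Mw.$$
Indeed, if no increment exceeds its cap $s_{m-1}w$, the sum equals $G_M$. If $m$ is the first level at which the cap is exceeded, the first $m$ terms sum to $G_{m-1}+s_{m-1}w\ge h$, and the later terms are nonnegative.

The function $\psi_m$ is increasing and satisfies $\psi_m(y)\ge y-2\lambda_my^2$. Therefore
$$\psi_m(\Delta_m)\ge\min\{\Delta_m,s_{m-1}w\}-2\kappa_mw^2.$$
Summing over $m$ and using $\sum_m\kappa_m\le1/2$ and $s_Mw\le2/n$ proves (11).

Finally, sum (10) over $m$. We use (11), the bound $\sum_m\Delta_m\le r$, and
$$1/\lambda_m\le\min\{16Ms_m^2,\ 64\cdot2^{-m}\}.$$
The result is
$$\sum_i\widetilde r(X_i)\le\sum_ir(X_i')+2+5216\,TM^2\log(2N)+64\log(M/\delta').$$
Since $T\ge1$, $M\lesssim\log n$ and $N\lesssim n^8$, this implies (7) for a sufficiently large absolute constant $c$. ∎

### A.2 The proof of Lemma 4

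We follow the lower-tail argument of Gabbianelli et al. (2023); see also Exercise 2.9 of Boucheron et al. (2013).

On the event $X\in V_j$, let $z=\|u_j\|\|X\|$ and $Y=(h_j(X)-\gamma_jz^2)_+$, with $Y=0$ if $\gamma_j=\infty$. Then $0\le Y\le\widetilde r_{A,\gamma}(X)$. Since $h_j(X)\le2z$, we also have
$$Y\ge h_j(X)-\min\{\gamma_jz^2,2z\},\qquad Y\le\min\{2z,1/\gamma_j\}.$$
The first inequality gives $\mathbb EY\ge\sum_j\mathbb E[h_j(X)\mathbb 1_{V_j}(X)]-C_\gamma$. This already proves the lemma if all $\gamma_j$ are infinite.

Otherwise, put $\lambda=\min_j\gamma_j$. The second inequality gives $Y^2\le(4/\gamma_j)\min\{\gamma_jz^2,2z\}$, so $\lambda\mathbb EY^2\le4C_\gamma$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
$$\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mathbb EY+2\lambda C_\gamma).$$
By independence and Markov's inequality, with probability at least $1-\delta/3$,
$$\frac1n\sum_iY_i\ge\mathbb EY-2C_\gamma-\frac{\ell}{\lambda n}.$$
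The last term is at most $B_n(\gamma)$, which completes the proof. ∎

### A.3 The proof of Theorem 5

Let $m=k-1$, $\eta=1/(10\sqrt{np})$, and $p_\pm=p(1\pm\eta)$. Arrange $2m$ orthonormal vectors in $m$ pairs. Independently in each pair, choose a uniformly random vector to be *heavy*, with mass $p_+$. The other is *light*, with mass $p_-$. Put the remaining mass $\zeta=1-2mp\ge1/2$ at zero. All values in this proof are computed with respect to this origin.

**Regret in terms of the cells.** The largest contribution a cell $S$ can make to the value is $\|\mathbb E[X\mathbb 1_S(X)]\|^2/\mathbb P[X\in S]$, attained at its centroid. Giving each heavy atom its own cell and grouping all other atoms together shows that
$$v^*\ge mp_++\frac{mp_-^2}{\zeta+mp_-}.$$

Now consider the $m$ cells of $\widehat A$ that do not contain zero, adding empty cells if necessary. Let $E$ be the number of these cells that contain no atom. For each of the others, let $\alpha_S$ be the fraction of its atoms that are light. Such a cell contributes at most the mass-weighted average of its atoms' masses, which is at most
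$$p_+-(p_+-p_-)\frac{p_-}{p_+}\alpha_S\le p_+-p\eta\,\alpha_S.$$
The cell containing zero has at most $m+E$ other atoms. Its contribution is at most
$$\frac{(m+E)p_+^2}{\zeta+(m+E)p_-}\le\frac{mp_+^2}{\zeta+mp_-}+2Ep_+^2.$$

Put $W=E+\sum_S\alpha_S\in[0,m]$. Since $p_+^2-p_-^2=4p^2\eta$, $p_+-2p_+^2\ge p\eta$, and $p\le1/128$, these bounds give
$$v^*-v(\widehat A)\ge p\eta\,(W-8mp)\ge p\eta\,(W-m/16).\tag{12}$$

**Most pairs remain uncertain.** Let $D$ be the difference between the sample counts of the two atoms in a pair. The posterior odds that its first atom is heavy are $(p_+/p_-)^D$. Call the pair *decided* if these odds lie outside $[1/3,3]$.

Since $\log(p_+/p_-)\le3\eta$, a decided pair has $|D|>1/(3\eta)$. By Markov's inequality, this has probability at most
$$9\eta^2\,\mathbb ED^2\le9\eta^2(2np+4n^2p^2\eta^2)\le\tfrac14.$$
Thus the number $J$ of decided pairs satisfies $\mathbb EJ\le m/4$.

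Condition on the data and on the algorithm's randomness, so that the cells are fixed. Give each atom outside the cell of zero a weight equal to the reciprocal of the number of atoms in its cell. These weights sum to $m-E$, and decided pairs carry total weight at most $2J$. Every atom in an undecided pair is light with conditional probability at least $1/4$. The conditional expectation of $W$ is therefore at least
$$E+\frac{m-E-2J}{4}\ge\frac m4-\frac J2.$$

Hence $\mathbb EW\ge m/8$. Since $W\le m$, it follows that $\mathbb P[W\ge3m/32]\ge1/32$. On that event, (12) gives regret at least $mp\eta/32=m\sqrt{p/n}/320$. This probability is an average over the choices of heavy atoms, so the same bound holds for at least one fixed choice. ∎
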